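# Unlimited Serial Publishing of Mixing Markov Data by Signature Masking

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A permanent sensitive value influences every release in a series, so its protection normally weakens as releases accumulate. We show that this can be avoided when the target's own records are unobserved and follow a mixing process. Each release is a noisy sum of records in the unit ball of $\mathbb R^d$. The target's records come from an arbitrary hidden Markov process, independent of the other individuals, and the publisher knows only a bound $\tau$ on its mixing time. We construct data-independent noise that hides this process, including whether the target ever participates, over infinitely many releases. The guarantee is $(\varepsilon,\delta)$-indistinguishability against an adversary who knows everyone else's records. The root mean square error per release is $O(\tau d\sqrt{\ln(3/\delta)}/\varepsilon)$. For fixed $\varepsilon$, fixed $\delta\le1/10$ and large $\tau d$, the order $\tau d$ is optimal among all publishers once the population and the horizon are exponential in $\tau d$. The lower bound uses processes that may have period $\tau$. Allowing the process to change $k$ times in $T$ releases multiplies the upper bound by $O(\sqrt k\log T)$. We do not bound the running time.

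## 1. INTRODUCTION

A hospital that publishes statistics every week reports on many of the same patients again and again. Bu, Fu, Wong, Chen and Li [3] identified what makes this difficult. Transient values, such as an infection, are eventually forgotten, whereas a permanent value affects all later tables. They also argued that serial publishing becomes feasible when the adversary has only limited *participation knowledge*, that is, knowledge of who is present in each release. Their method, HD-composition, hides each holder of a permanent value among decoys, and is analyzed by counting possible worlds.

We study the question behind that proposal. Can uncertainty about an individual's participation protect that individual forever, with an error that does not grow?

### 1.1 Motivation

Some uncertainty is necessary. If all participation is known, published counts answer known subset-sum queries, and enough accurate answers permit reconstruction [6]. Differential privacy for arbitrary individual streams requires error about $\sqrt T$ over $T$ releases in a large population [4].

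Uncertainty alone does not make the usual defenses work. Suppose that a patient adds 1 to a clinic's HIV count when present. Suppose also that presence follows a two-state Markov chain which keeps its state with probability $3/4$. The adversary subtracts the other patients' contributions and observes the remainder for a long time. Table 1 shows how the patient is detected under three kinds of noise.

| Noise added to the count | Quantity that reveals the patient |
|---|---|
| i.i.d., with a known law of finite variance | The mean rises by $1/2$ |
| i.i.d., with a secret law of finite variance | The lag-one covariance is $1/8$ instead of $0$ |
| Stationary ergodic Gaussian, with secret mean and spectrum | The fourth cumulant is $-1/8$ instead of $0$ |

**Table 1: Attacks that need no knowledge of the target's visits**

In the limit, the adversary learns the whole law of the published process. The publisher must therefore hide dependencies of every order and at every lag, without knowing the patient's dynamics.

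### 1.2 Contribution

We show that one noise process does this for all hidden Markov streams with a given mixing bound $\tau$. There is no restriction on the number of hidden states. We assume bounded $d$-dimensional records, and that the target's stream is unobserved and independent of the other streams. The adversary may know all the other streams. For $\varepsilon,\delta\in(0,1)$, put
$$\sigma=\sqrt{2\ln(3/\delta)}\,/\,\varepsilon .$$

Firstly, infinitely many sums can be published with error $O(\sigma\tau d)$ per release while the target's process is $(\varepsilon,\delta)$-hidden (Theorem 1). The error depends on neither the horizon nor the population size.

Secondly, a person may acquire a permanent value, move, join or leave. If the process changes at most $k$ times, at secret times fixed in advance, error $O(\sigma\tau d\sqrt k\log T)$ suffices for $T$ releases (Theorem 2).

Thirdly, every publisher with the guarantee of Theorem 1 has error $\Omega(\tau d)$, provided that $\tau d\ge100$, $\delta\le1/10$, and the population and horizon are exponential in $\tau d$ (Theorem 3). This already holds when each individual has a fixed list of $\tau$ records and participates at random in each period of $\tau$ releases.

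Our method is called *signature masking*. The logarithm of a stream's moment generating function is a sum of local terms, whose coefficients we call its signature. Signatures add when independent streams are added. The publisher draws a secret Gaussian signature once, and then generates noise having that signature, apart from a fixed public component. The main difficulty is that a random power series need not describe a probability distribution. We resolve it with a positivity criterion whose constants do not depend on the number of variables (Lemma 3).

Unlike [3], we publish perturbed sums rather than truthful generalized tables.

Section 2 defines the problem. Section 3 develops the method, and Section 4 proves the lower bound. Section 5 discusses earlier work, and Section 6 concludes.

## 2. PROBLEM DEFINITION

There are $n$ individuals. At time $t$, individual $p$ has a record $X_{p,t}\in\mathbb R^d$ with $|X_{p,t}|\le1$. Here $|\cdot|$ is the Euclidean norm, and an absent individual has record $0$. The true table is $S_t=\sum_pX_{p,t}$. For a table of counts, a record is the indicator vector of a cell.

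The publisher releases $Y_t\in\mathbb R^d$. It has **error** at most $\alpha$ if $\mathbb E|Y_t-S_t|^2\le\alpha^2$ for every $t$ and every admissible population. Time is divided into **epochs** of $\tau$ releases.

DEFINITION 1 (PROFILE). *A **profile of memory $\tau$** consists of a measurable state space $\Omega$, an initial law on $\Omega$, and a Markov kernel. Given the state at the start of an epoch, the kernel jointly generates the epoch's $\tau$ records and the next state. For any two starting states, the laws of the next state must be within total variation distance $1/2$.*

Every time-homogeneous hidden Markov model with worst-case mixing time at most $\tau$, to distance $1/4$, is such a profile. So are streams with i.i.d. epochs, and the **null profile**, which is always absent. A person's permanent values are part of the profile. Streams of different individuals are independent.

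Two laws $P,P'$ are **$(\varepsilon,\delta)$-close** if $P(\mathcal E)\le e^\varepsilon P'(\mathcal E)+\delta$ for every event $\mathcal E$, and likewise with $P,P'$ exchanged.

DEFINITION 2 (PERMANENT PRIVACY). *The **view** of an adversary targeting $p$ consists of all releases and all records of all other individuals. A publisher has **$(\varepsilon,\delta)$-permanent privacy** if, for every $p$, any two assignments of profiles that differ only at $p$ give $(\varepsilon,\delta)$-close views.*

DEFINITION 3 (TRANSIENT PRIVACY). *A publisher has **$\varepsilon$-transient privacy** if its outputs are $(\varepsilon,0)$-close on any two fixed inputs that differ only in one individual's records during one epoch.*

Transient privacy makes no distributional assumption. Our problem is to provide both guarantees for an infinite series with the least error.

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, also on complex vectors.

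We use the Gaussian mechanism [8, Theorem A.1] in the following form.

FACT 1. *Let $g$ be a countable family of independent $N(0,s^2)$ variables. If $|v-v'|\le s/\sigma$, then $g+v$ and $g+v'$ are $(\varepsilon,\delta/2)$-close.*

The countable case reduces to the scalar one, because the likelihood ratio depends only on the Gaussian component along $v-v'$.

## 3. SIGNATURE MASKING

Group eight consecutive epochs into a **block**, and let $D=8\tau d$. Concatenate the target's records in block $j$ and divide by $\sqrt{8\tau}$. This gives $X_j\in\mathbb R^D$ with $|X_j|\le1$.

Let $Q_j$ be the kernel of block $j$, and let $P_j$ be its marginal on the next state. Contraction coefficients multiply, so any two rows of $P_j$ are within total variation distance $2^{-8}$. We allow $Q_j$ to depend on $j$, for use in Section 3.5.

### 3.1 Signatures

A **pattern** is a tuple $\mathbf r=(r_1,\dots,r_m)$ of nonnegative integers with $r_m\ge1$. We always write $m$ for its length and $r=\sum_lr_l$ for its degree. At most $2^{m+r}$ patterns have a given length and degree.

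An **array** $\gamma$ assigns a real tensor $\gamma_{b,\mathbf r}\in(\mathbb R^D)^{\otimes r}$ to each pattern $\mathbf r$ and each block $b\ge m$. Fix $\kappa=1/100$. For $\theta_1,\dots,\theta_N\in\mathbb C^D$, define
$$G_\gamma(\theta)=\sum_{b=1}^N\ \sum_{\mathbf r:\,m\le b}4^{-m}\kappa^{-r}\,\big\langle\gamma_{b,\mathbf r},\ \theta_{b-m+1}^{\otimes r_1}\otimes\cdots\otimes\theta_b^{\otimes r_m}\big\rangle. \tag{1}$$
This series is linear in $\gamma$. Since $r_m\ge1$, setting $\theta_N=0$ gives the series for $N-1$ blocks.

LEMMA 1. *The stream has an array $A$, called its **signature**, with the following properties.*

1. *For every $N$, if all $|\theta_j|\le\kappa$, then $\mathbb E\exp\sum_{j\le N}\langle\theta_j,X_j\rangle=\exp G_A(\theta)$.*
2. *For all $b\ge m$, we have $\sum_{\mathbf r\text{ of length }m}|A_{b,\mathbf r}|\le2^{1-m}$.*
3. *For $b>m$, the tensor $A_{b,\mathbf r}$ is a function of $\mathbf r$ and $(Q_{b-m},\dots,Q_b)$, and this function does not depend on $b$.*

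**Proof**: *The algebra.* Fix $N$. A power series in $\theta_1,\dots,\theta_N$ has one term $\langle B,\theta_1^{\otimes r_1}\otimes\cdots\otimes\theta_N^{\otimes r_N}\rangle$ for each multidegree, with $B$ symmetric in the slots of each block. Define its norm as $\sum\kappa^{r_1+\cdots+r_N}|B|$.

Tensor products multiply Euclidean norms, and symmetrization does not increase them. Hence the complex series of finite norm form a commutative Banach algebra $\mathcal A$. They converge absolutely when all $|\theta_j|\le\kappa$. Also $\|e^{\langle\theta_j,x\rangle}-1\|\le e^\kappa-1$ when $|x|\le1$.

Let $\mu_0$ be the initial law. Fix a state $\omega_*$ and put $\mu_j=P_j(\omega_*,\cdot)$ for $j\ge1$. On bounded measurable functions $f:\Omega\to\mathcal A$, define
$$(\mathcal T_jf)(\omega)=\int e^{\langle\theta_j,x\rangle}f(\omega')\,Q_j(\omega;dx,d\omega'),\qquad \Pi_jf=\int f\,d\mu_j .$$
In the supremum norm, $E_j=\mathcal T_j-\Pi_j$ satisfies
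$$\|E_j\|\le e^\kappa-1+2\cdot2^{-8}<1/48 .$$

*Ratios.* Introduce complex numbers $w_j$ with $|w_j|\le8$, and set
$$M_{a,b}=\mu_{a-1}(\Pi_a+w_aE_a)\cdots(\Pi_b+w_bE_b)\mathbf 1,\qquad M_{a,a-1}=M_{a,a-2}=1 .$$
Expand the product according to the last position at which $\Pi$ is chosen, if there is one. This gives
$$M_{a,b}=M_{a,b-1}+\sum_{l=1}^{b-a+1}M_{a,b-l-1}V_l,$$
where $V_l=\mu_{b-l}(w_{b-l+1}E_{b-l+1})\cdots(w_bE_b)\mathbf 1$ has norm at most $6^{-l}$.

We claim that $R_{a,b}=M_{a,b}/M_{a,b-1}$ exists and that $\|R_{a,b}-1\|\le1/2$. Use induction on $b$, starting from $R_{a,a-1}=1$. The earlier ratios have inverses of norm at most 2. Thus $M_{a,b-1}$ is invertible, and
$$\|R_{a,b}-1\|=\Big\|\sum_{l=1}^{b-a+1}V_l\,(R_{a,b-1}\cdots R_{a,b-l})^{-1}\Big\|\le\sum_{l\ge1}3^{-l}=\tfrac12 .$$

*Locality.* Using the power series for the logarithm, define
$$U_{a,b}=\log R_{a,b}-\log R_{a+1,b}.$$
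This is holomorphic in $w_a,\dots,w_b$ and has norm at most $2\ln2<2$.

Suppose that $w_j=0$ for some $j\in[a,b]$. Then $M_{a,b'}=M_{a,j-1}M_{j+1,b'}$ for $b'\ge j$. If $j<b$, both ratios in $U_{a,b}$ equal $R_{j+1,b}$. If $j=b$, both equal 1. In either case $U_{a,b}=0$.

Apply the Schwarz lemma in each of the $m=b-a+1$ variables. At $w_a=\dots=w_b=1$, it gives
$$\|U_{a,b}\|\le2\cdot8^{-m}. \tag{2}$$

Now set every $w_j=1$. The series $U_{a,b}$ has real coefficients and involves only $\theta_a,\dots,\theta_b$. It vanishes when $\theta_b=0$, because then $\mathcal T_b\mathbf 1=\mathbf 1$. Its terms are therefore indexed by patterns of length $m$. Write their tensors as $4^{-m}\kappa^{-r}A_{b,\mathbf r}$.

Property 2 follows from (2), and property 3 from the construction. Finally, telescoping gives $\exp\sum_{1\le a\le b\le N}U_{a,b}=M_{1,N}$, which is the expectation in property 1. ■

### 3.2 Turning a Power Series into Noise

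Lemma 1 describes the characteristic function of a stream only near the origin. We remove all other frequencies with the following density.

LEMMA 2. *There is a positive, even, smooth probability density $h$ on $\mathbb R$ with finite variance such that its characteristic function $\psi$ vanishes outside $[-1,1]$, and $|h^{(r)}(z)|\le h(z)$ for all $r$ and $z$.*

**Proof**: Take a nonzero smooth even real function supported in $[-1/2,1/2]$. Square its inverse Fourier transform and normalize. The resulting density $g_0$ has a smooth Fourier transform supported in $[-1,1]$. Six integrations by parts give
$$|g_0^{(r)}(y)|\le C(1+r)^6(1+|y|)^{-6}.$$
Let $g_1(z)=\frac32(1+|z|)^{-4}$ and $h_0=g_0*g_1$. We have
$$(1+|y|)^{-4}\le g_1(z-y)/g_1(z)\le(1+|y|)^4 .$$
Hence $cg_1\le h_0\le Cg_1$ and $|h_0^{(r)}|\le C(1+r)^6g_1$. For a sufficiently large absolute $B\ge1$, it follows that $|h_0^{(r)}|\le B^rh_0$ for all $r$. Take $h(z)=h_0(z/B)/B$. ■

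The next lemma is the central step. It constrains each partial derivative separately, so the function itself may grow with the number of releases.

LEMMA 3. *Let $\lambda>0$ and $\Delta=\{\theta\in\mathbb C^K:|\theta_l|\le10\lambda\text{ for all }l\}$. Let $G$ be holomorphic near $\Delta$ and real at real points, with $G(0)=0$. Suppose that $|\partial_lG|\le1/(20\lambda)$ on $\Delta$ for every $l$. Then*
$$e^{G(i\xi)}\prod_{l=1}^K\psi(\xi_l/\lambda), \tag{3}$$
*taken as zero outside $[-\lambda,\lambda]^K$, is the characteristic function of a positive probability density $H$. Moreover, $|\partial_l\ln H|\le3\lambda$ everywhere, and every coordinate has second moment at most $C/\lambda^2$.*

**Proof**: By scaling, assume $\lambda=1$.

*One variable.* For $f$ holomorphic near the disc $|w|\le10$, let $\|f\|$ be its maximum modulus on that disc. For real $z$, define
$$\Lambda_zf=\frac1{2\pi h(z)}\int_{-1}^1e^{-i\xi z}f(i\xi)\psi(\xi)\,d\xi .$$
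Then $\Lambda_z(w^r)=(-1)^rh^{(r)}(z)/h(z)$. This number is real, has modulus at most 1, and equals 1 for $r=0$. Cauchy's estimates for the Taylor coefficients of $f$ give
$$|\Lambda_zf-f(0)|\le\|f\|/9,\qquad|\Lambda_z(w^rf)|\le10\|f\|/9 .$$

Suppose that $|g'|\le1/20$ on the disc, and take $f=e^{g-g(0)}$. Then $\|f\|\le e^{1/2}$, so
$$|\Lambda_ze^{g-g(0)}-1|<0.19. \tag{4}$$
Consequently, the numbers $a_r=\Lambda_z(w^re^g)/\Lambda_z(e^g)$ satisfy $|a_r|\le3$.

On the circle $|w|=10$, consider the real function
$$1+2\operatorname{Re}\sum_{r\ge1}a_rw^{-r}.$$
It has mean 1 and is at least $1-6/9$, so it is a probability density on the circle. The integral of $w^r$ against it is $a_r$. By Taylor expansion, $\Lambda_z(ue^g)/\Lambda_z(e^g)$ is therefore an average of the values of $u$, for every $u$ holomorphic near the disc. In particular,
$$\left|\frac{\Lambda_z(ue^g)}{\Lambda_z(e^g)}\right|\le\|u\|. \tag{5}$$

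*Elimination.* Let $H$ be the inverse Fourier transform of (3), and fix $z\in\mathbb R^K$. By Fubini's theorem, $H(z)/\prod_lh(z_l)$ is obtained from $e^G$ by applying $\Lambda_{z_l}$ in the $l$-th variable, for every $l$.

Write $\theta=(w,\theta')$ and define
$$\widetilde G(\theta')=G(0,\theta')+\operatorname{Log}\Lambda_{z_1}\big(e^{G(\cdot,\theta')-G(0,\theta')}\big),$$
where $\operatorname{Log}$ is the principal logarithm. By (4), $\widetilde G$ is holomorphic near the polydisc in the remaining variables, and $|\widetilde G(0)-G(0)|<1/4$. It is real at real points because the numbers $\Lambda_z(w^r)$ are real. Moreover, $e^{\widetilde G}=\Lambda_{z_1}e^G$, and (5) gives
$$|\partial_l\widetilde G|=\left|\frac{\Lambda_{z_1}\big((\partial_lG)e^G\big)}{\Lambda_{z_1}(e^G)}\right|\le\frac1{20}.$$

Thus the derivative bound is preserved with no loss. This step did not use $G(0)=0$, so it can be repeated. After $K$ steps,
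$$H(z)=e^{v(z)}\prod_lh(z_l)$$
for a real $v(z)$ with $|v(z)|\le K/4$. Hence $H$ is positive and integrable, with finite second moments. By Fourier inversion its transform is (3). Its total mass is $e^{G(0)}=1$.

*The remaining bounds.* Eliminate variable $l$ last, and let $g$ be the function of one variable left before that step. It does not depend on $z_l$. Differentiating under the integral gives $\partial_l\ln H=-a_1$, which has modulus at most 3.

Differentiating (3) twice at zero shows that coordinate $l$ has second moment
$$\operatorname{Var}(h)+\partial_l^2G(0)+(\partial_lG(0))^2 .$$
Cauchy's estimate gives $|\partial_l^2G(0)|\le1/200$, so this is at most $C$. ■

### 3.3 Publishing Algorithm

For a real tensor $B$ of order $r$, let $\|B\|_*$ be the maximum of $|\langle B,v_1\otimes\cdots\otimes v_r\rangle|$ over real unit vectors.

LEMMA 4. *There is an absolute constant $C_1$ with the following property. Let $s\ge1$. For each pattern, let $B_{\mathbf r}\in(\mathbb R^D)^{\otimes r}$ have independent $N(0,s^2)$ entries. With probability at least $1-e^{-s^2}$, every pattern satisfies*
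$$\|B_{\mathbf r}\|_*\le C_1s^2\sqrt D\,(m+r). \tag{6}$$

**Proof**: The unit sphere has a $1/(2r)$-net with at most $(1+4r)^D$ points. Moving all $r$ arguments to the net changes the form by at most half its norm. Therefore
$$\Pr[\|B_{\mathbf r}\|_*>2su]\le2(1+4r)^{Dr}e^{-u^2/2}.$$
Choose $u^2=2Dr\ln(1+4r)+2\ln(2\cdot8^{m+r})+2s^2$. Then $u\le Cs\sqrt D(m+r)$, and the probability is at most $8^{-m-r}e^{-s^2}$. The sum over all patterns is at most $e^{-s^2}\sum_{m,r\ge1}4^{-m-r}<e^{-s^2}$. ■

For a given $s$, call an array **tame** if all its tensors satisfy (6).

DEFINITION 4 (MASK). *A random array $\Gamma$ is a **mask of size $s\ge1/\varepsilon$** for a class of streams if:*

1. *every entry of $\Gamma$ has second moment at most $s^2$;*
2. *$\Gamma$ is tame with probability at least $1-\delta/8$;*
3. *$\Gamma+A$ and $\Gamma+A'$ are $(\varepsilon,\delta/2)$-close for any two signatures $A,A'$ from the class.*

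Separate the terms of degree one in (1) by writing
$$G_\gamma(\theta)=\sum_b\langle L_b(\gamma),\theta_b\rangle+G^+_\gamma(\theta).$$
Set $\rho=c_0/s$ and $\lambda=\rho/(10\sqrt D)$, where $c_0\le\kappa/16$ is a small absolute constant chosen below. Let $\Psi(\xi)=\prod_l\psi(\xi_l/\lambda)$, with the product over all scalar coordinates. The publisher proceeds as follows.

1. Draw $\Gamma$ once and keep it secret.
2. If $\Gamma$ is tame, generate a process $W_1,W_2,\dots\in\mathbb R^D$ whose first $N$ terms have characteristic function $e^{G^+_\Gamma(i\xi)}\Psi(\xi)$, for every $N$. Otherwise use $\Psi$ alone.
3. Put $Z_b=L_b(\Gamma)+W_b$. Split $\sqrt{8\tau}\,Z_b$ into $8\tau$ vectors in $\mathbb R^d$, and add one to each table of block $b$.

The noise is independent of the data, so each table can be released as soon as it is available.

LEMMA 5. *For a suitable $c_0$ and every tame $\gamma$, the function $G^+_\gamma$ satisfies the hypotheses of Lemma 3 for every $N$. The process in step 2 exists.*

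**Proof**: Splitting vectors into real and imaginary parts shows that
$$|\langle B,v_1\otimes\cdots\otimes v_r\rangle|\le2^r\|B\|_*\prod_l|v_l|$$
for complex arguments. Together with (6) and the count of patterns, this shows that (1) converges uniformly when all $|\theta_j|\le\kappa/8$. On the polydisc of Lemma 3, each block has $|\theta_j|\le\rho\le\kappa/16$. So $G^+_\gamma$ is holomorphic near that polydisc. It has real coefficients and vanishes at zero.

Differentiate in one coordinate of block $j$. For a fixed pattern, block $j$ occupies at most $r$ tensor slots in total as $b$ varies. The derivative therefore has modulus at most
$$\sum_{m\ge1,\ r\ge2}2^{m+r}\,4^{-m}\kappa^{-r}\,r\,2^r\,C_1s^2\sqrt D\,(m+r)\,\rho^{r-1}\le Cs^2\sqrt D\,\rho .$$
For small enough $c_0$, this is at most $\sqrt D/(2\rho)=1/(20\lambda)$.

Lemma 3 now gives a law for each $N$, and it also applies to $G=0$. Setting $\xi_N=0$ shows that these laws are consistent. Kolmogorov's extension theorem gives the process. ■

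### 3.4 Privacy Guarantee

LEMMA 6. *With a mask of size $s$, the algorithm has error $O(s\tau d)$ and $\varepsilon$-transient privacy on all inputs. It has $(\varepsilon,\delta)$-permanent privacy for the class of streams covered by the mask.*

**Proof**: *Error.* Each coordinate of $L_b(\Gamma)$ has root mean square at most $s\kappa^{-1}\sum_m4^{-m}\le Cs$. By Lemma 3, each coordinate of $W_b$ has root mean square at most $C/\lambda\le Cs\sqrt D$. A release uses $d$ coordinates, each multiplied by $\sqrt{8\tau}$. Its error is at most $Cs\sqrt D\sqrt{8\tau d}=CsD$.

*Transient privacy.* Changing one individual's records in an epoch moves one normalized block by at most $2\sqrt D$ in the $\ell_1$ norm. Condition on $\Gamma$. By Lemma 3, the log density of the first $N$ blocks changes by at most $6\lambda\sqrt D\le\rho\le\varepsilon$. The resulting inequality extends from events involving finitely many blocks to all events, by the monotone class theorem. Now average over $\Gamma$.

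*Permanent privacy.* Let $X,X'$ be two possible streams of the target, with signatures $A,A'$. The view is a function of $X+Z$ and the other streams, which are independent of $X+Z$. It therefore suffices to compare $X+Z$ with $X'+Z$.

Given a tame value $\Gamma=\gamma$, the first $N$ blocks of $X+Z$ have characteristic function
$$e^{G_A(i\xi)}e^{G_\gamma(i\xi)}\Psi(\xi)=e^{G_{\gamma+A}(i\xi)}\Psi(\xi). \tag{7}$$
Indeed, Lemma 1 applies on the support of $\Psi$, and the characteristic function is zero elsewhere.

Fix an event $\mathcal E$. Put $f(\gamma)=\Pr[X+Z\in\mathcal E\mid\Gamma=\gamma]$, and define $f'$ in the same way from $X'$. By (7),
$$f(\gamma)=f'(\gamma+A-A')$$
whenever both arguments are tame. Let $F$ equal $f'$ on tame arrays and 1 on the others. Conditions 2 and 3 of Definition 4 give
$$\begin{aligned}\mathbb Ef(\Gamma)&\le\delta/8+\mathbb EF(\Gamma+A-A')\\&\le\delta/8+e^\varepsilon\,\mathbb EF(\Gamma)+\delta/2\\&\le e^\varepsilon\,\mathbb Ef'(\Gamma)+(5+e^\varepsilon)\delta/8 .\end{aligned}$$
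The last term is at most $\delta$. The reverse inequality follows by symmetry. ■

THEOREM 1. *For all $\tau,d\ge1$ and $\varepsilon,\delta\in(0,1)$, there is a publisher of an infinite series that adds data-independent noise and has:*

- *$(\varepsilon,\delta)$-permanent privacy for all profiles of memory $\tau$;*
- *$\varepsilon$-transient privacy;*
- *error $O(\sigma\tau d)$.*

**Proof**: Let $s=8\sigma$. For each pattern, draw two tensors $\Gamma^{(1)}_{\mathbf r}$ and $\Gamma^{(2)}_{\mathbf r}$, with all entries independent $N(0,s^2)$. Put
$$\Gamma_{b,\mathbf r}=\Gamma^{(1)}_{\mathbf r}\ \text{ if }b=m,\qquad\Gamma_{b,\mathbf r}=\Gamma^{(2)}_{\mathbf r}\ \text{ if }b>m .$$
Condition 1 of Definition 4 is immediate. Condition 2 follows from Lemma 4, because $2e^{-s^2}\le\delta/8$.

All block kernels of a profile are equal. By Lemma 1, its signature is also described by two tensors per pattern, one for $b=m$ and one for $b>m$. Their combined Euclidean norm is at most $2\sum_m2^{1-m}=4$. Two such descriptions therefore differ by at most $8=s/\sigma$. Fact 1 gives condition 3, and Lemma 6 completes the proof. ■

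Theorem 1 yields a bound of the kind sought in [3], in a Bayesian form and with a small failure probability.

COROLLARY 1. *Let $\varepsilon\le1/2$ and $\ell\ge2$. Suppose that the target's profile, of memory $\tau$, is drawn from a prior independently of the other individuals. Suppose also that the target holds a given permanent value with probability $q\le1/(4\ell)$. Under the publisher of Theorem 1, the probability that the adversary's posterior for that value ever exceeds $1/\ell$ is at most $2\delta$.*

**Proof**: Let $\mathbb P_1$ and $\mathbb P_0$ be the laws of the view for holders and non-holders. They are $(\varepsilon,\delta)$-close, since closeness survives averaging over profiles. Let $\mathcal E$ be the event in question. Splitting it by the first time the posterior exceeds $1/\ell$ gives
$$(1-q)\mathbb P_0(\mathcal E)\le q(\ell-1)\mathbb P_1(\mathcal E).$$
Hence $\mathbb P_0(\mathcal E)\le\mathbb P_1(\mathcal E)/4$. Closeness gives $\mathbb P_1(\mathcal E)\le2\mathbb P_0(\mathcal E)+\delta$. So both probabilities are at most $2\delta$. ■

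### 3.5 Refinement for Changing Profiles

A **profile with $k$ changes** has one state space and a sequence of epoch kernels, each satisfying Definition 1. Consecutive kernels may differ in at most $k$ places. The sequence is fixed in advance, and the publisher knows neither the kernels nor the change times.

THEOREM 2. *For $k\ge1$ and $T\ge2$ releases, the conclusions of Theorem 1 hold for profiles of memory $\tau$ with $k$ changes, with error $O(\sigma\tau d\sqrt k\log T)$.*

**Proof**: Pad the horizon to $N=2^{J-1}$ blocks, where $J=O(\log T)$, by repeating the last kernel. Each block belongs to $J$ dyadic intervals. Put $s=10\sigma J\sqrt k$. For each dyadic interval $I$ and each pattern, draw $\Gamma^I_{\mathbf r}$, with all entries independent $N(0,s^2/J)$. Define
$$\Gamma_{b,\mathbf r}=\sum_{I\ni b}\Gamma^I_{\mathbf r}.$$
For each $b$, the entries are independent $N(0,s^2)$, which gives condition 1 of Definition 4. Condition 2 follows from Lemma 4, since $Ne^{-s^2}\le\delta/8$.

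The sequence of block kernels changes at most $2k$ times. Fix a length $m$, and regard the signature tensors of that length as a function of $b\in[m,N]$. By Lemma 1, a new constant piece can start only at $b=m$, at $b=m+1$, or where $Q_{b-m-1},\dots,Q_b$ are not all equal. There are thus at most $2+2k(m+1)\le6km$ pieces.

Partition each piece into at most $2J$ dyadic intervals. Assign the value of the piece to these intervals, and zero to all others. This writes $A_{b,\mathbf r}=\sum_{I\ni b}A^I_{\mathbf r}$, with
$$\sum_{I,\mathbf r}|A^I_{\mathbf r}|^2\le\sum_{m\ge1}12kmJ\,4^{1-m}\le25kJ .$$
Two such representations differ by at most $10\sqrt{kJ}=(s/\sqrt J)/\sigma$. Fact 1, applied to the tensors $\Gamma^I_{\mathbf r}$, gives condition 3. Now apply Lemma 6 to these $N$ blocks. ■

## 4. LOWER BOUND

For a single release, the Gaussian mechanism has error $O(\sigma\sqrt d)$. We now show that an unlimited series requires error linear in both $d$ and $\tau$. The attack uses the fact that an individual who participates with probability $1/2$ cancels certain Fourier coefficients of the published process. An accurate publisher cannot imitate this cancellation for most possible individuals.

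In this section $D=\tau d\ge100$, and epoch vectors are divided by $\sqrt\tau$. Put
$$m=\lfloor D/100\rfloor,\qquad a=m/200,\qquad\eta=(8e)^{-m}.$$

Choose $\mathcal U\subset\{\pm D^{-1/2}\}^D$ of size $\lfloor e^{D/16}\rfloor$ such that $|\langle u,u'\rangle|\le1/2$ for distinct members. A random choice works with positive probability, since each pair fails with probability at most $2e^{-D/8}$. Note that $2/|\mathcal U|\le\eta$.

A **type** is a pair $(u,\xi)$ with $u\in\mathcal U$ and $\xi=\pi(1+j/(2m))$ for some $1\le j\le2m$. Its test function is
$$f_{u,\xi}(z)=e^{i\xi\langle u,z\rangle}\,\mathbf 1\big\{|z-\langle u,z\rangle u|\le a\big\}.$$

LEMMA 7. *If a probability measure $\nu$ on $\mathbb R^D$ has $\nu(|z|\le a)\ge1/2$, then $|\int f_{u,\xi}\,d\nu|>\eta$ for at least a quarter of the types.*

**Proof**: Split the cylinder $|z-\langle u,z\rangle u|\le a$ into its *core*, where $|\langle u,z\rangle|\le2a$, and its *tail*. A point of the tail makes an angle below $30^\circ$ with the line through $u$. Distinct lines are at least $60^\circ$ apart, so the tails are disjoint. For at least half of the directions, the tail therefore has mass at most $2/|\mathcal U|\le\eta$.

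Fix such a direction and let
$$F(\xi)=\int_{\text{core}}\cos(\xi\langle u,z\rangle)\,d\nu(z).$$
Then $F(0)\ge1/2$ and $|F^{(m)}|\le(2a)^m$.

Suppose that $|\int f_{u,\xi}\,d\nu|\le\eta$ at $m$ of the $2m$ frequencies. At those points $|F|\le2\eta$. They lie in $[\pi,2\pi]$ and are separated by at least $\pi/(2m)$. The absolute values at zero of their Lagrange basis polynomials sum to at most
$$\sum_{j=1}^m\frac{(4m)^{m-1}}{(j-1)!\,(m-j)!}=\frac{(8m)^{m-1}}{(m-1)!}\le\frac{(8e)^m}8 .$$
Lagrange's formula with remainder now gives
$$F(0)\le2\eta\,\frac{(8e)^m}8+\frac{(4\pi a)^m}{m!}\le\frac14+\Big(\frac{4\pi e}{200}\Big)^m<\frac12 .$$
This is a contradiction. Hence more than half of the frequencies qualify for each of these directions. ■

THEOREM 3. *Let $\tau d\ge100$, $\varepsilon<1$, $\delta\le1/10$ and $n,T\ge e^{C\tau d}$, for a sufficiently large absolute $C$. Every publisher of $T$ releases with $(\varepsilon,\delta)$-permanent privacy for profiles of memory $\tau$ has error $\Omega(\tau d)$. This holds even if the publisher knows all profiles and all future records, and all profiles have i.i.d. epochs.*

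**Proof**: Suppose that the error is at most $a/4$. Let $M=\lceil20000\,e^{2\varepsilon}\eta^{-4}\rceil$. Assign $M$ individuals to each type, give the remaining individuals the null profile, and consider the first $M$ epochs. The assumptions on $n$ and $T$ allow this.

Independently make each assigned individual *active* or *null*, with equal probability. Draw independent uniform signs $\zeta_{p,j}$ for all assigned individuals $p$ and all epochs $j$. An active individual of type $(u,\xi)$ has normalized epoch vector
$$X_{p,j}=(\pi/\xi)u\ \text{ if }\zeta_{p,j}=-1,\qquad X_{p,j}=0\ \text{ otherwise}.$$
Each underlying record has norm at most $\pi/\xi\le1$, so this is a valid profile.

Let $Z_j$ be the publisher's normalized error vector in epoch $j$, and let $\nu$ be the empirical law of $Z_1,\dots,Z_M$. An adversary targeting $p$ can compute $Z_j+X_{p,j}$ by subtracting the other records. Writing $f_p$ for the test function of the type of $p$, the adversary can therefore compute
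$$\Phi_p=\frac1M\sum_{j=1}^Mf_p(Z_j+X_{p,j}).$$
Say that $p$ is *cleared* if $|\Phi_p|>\eta$. Among assigned individuals, let $q_0$ be the expected fraction who are null and cleared. Let $q_1$ be the expected fraction who are active and cleared. Apply permanent privacy with the other profiles fixed, and then average. This gives
$$q_0\le e^\varepsilon q_1+\delta/2. \tag{8}$$

*Null individuals.* We have $\mathbb E|Z_j|^2\le a^2/16$, so $\mathbb E\,\nu(|z|>a)\le1/16$. Thus $\nu$ satisfies the hypothesis of Lemma 7 with probability at least $7/8$. By Hoeffding's inequality, every type has at least $M/3$ null individuals, except with probability at most $2m|\mathcal U|e^{-M/18}\le1/8$. For a null individual, $\Phi_p=\int f_p\,d\nu$. Consequently,
$$q_0\ge\frac34\cdot\frac14\cdot\frac13=\frac1{16}.$$

*Active individuals.* Fix a type with test function $f$. Translation by $(\pi/\xi)u$ changes the sign of $f$. An active individual of this type therefore has
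$$\Phi_p=\frac1M\sum_j\zeta_{p,j}f(Z_j).$$
Let $B$ be the $M\times M$ sign matrix of this type. The vector $(f(Z_j))_j$ has squared norm at most $M$, however it depends on $B$. Hence
$$\sum_{p\text{ active, of this type}}|\Phi_p|^2\le\|B\|_{\mathrm{op}}^2/M .$$
Also $\mathbb E\|B\|_{\mathrm{op}}^2\le(\mathbb E\|BB^{\mathsf T}\|_F^2)^{1/2}\le\sqrt{2M^3}$. Markov's inequality, averaged over the types, gives
$$e^\varepsilon q_1\le\frac{e^\varepsilon\sqrt2}{\eta^2\sqrt M}\le\frac1{100}.$$

Inequality (8) now says that $1/16\le1/100+1/20$, which is false. So the error exceeds $a/4\ge\tau d/160000$. ■

## 5. RELATED WORK

Earlier work on serial publishing follows two main approaches. The first restricts the groups in generalized tables, as in $m$-invariance [19] and HD-composition [3]. We take from [3] the distinction between permanent and transient values, and the use of unknown participation as a resource. The second is differential privacy under continual observation [5, 7]. Its dyadic mechanism is the one applied to signatures in Theorem 2. For arbitrary individual streams, this approach is subject to the horizon-dependent lower bounds of [4].

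Definition 2 applies a known kind of requirement to an infinite stream. It is closely related to Pufferfish privacy [14], distribution privacy [13] and profile-based privacy [10]. For Markov data, the Markov quilt mechanism [17] protects the state at a given time, and Ye et al. [20] protect the initial state of a known chain. Gupta, Guzmán and Ullah [11] privately learn a transition matrix. We protect each individual's unknown dynamics while tracking the realized sums.

The closest work draws a secret randomization once and reuses it. RAPPOR [9] does this for a fixed value. Sobers et al. [16] use a secret jamming power to hide Gaussian signals of constant power. Nekouei et al. [15] use knowledge of the true model to transform measurements so that they follow a randomly selected model. Takbiri et al. [18] combine a secret error rate with anonymization. They protect arbitrarily long i.i.d. streams on a finite alphabet as the population tends to infinity. They show that their obfuscation does not suffice for unlimited Markov streams, and ask how it should be modified. Theorem 1 gives such protection by additive noise, under Definition 2 rather than their mutual information criterion.

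Several ingredients of our proofs are classical. Masking a function by Gaussian coefficients follows Hall, Rinaldo and Wasserman [12]. Lemma 1 is a transfer-operator and cluster expansion in the tradition of Nagaev and of Kotecký and Preiss, carried out in a norm suited to that mechanism. The positive density on a circle in Lemma 3 is a device associated with Bohr's inequality [2]. Induction on variables is a standard way to prove that partition functions do not vanish; see Barvinok [1] for related criteria.

## 6. CONCLUSIONS

When an individual's records are unobserved, independent of other individuals, and generated by a profile of memory $\tau$, that profile can be protected through infinitely many releases at constant error. For fixed $\varepsilon<1$, fixed $\delta\le1/10$ and large $\tau d$, the least error achievable for all populations and horizons is $\Theta(\tau d)$.

Three questions remain open. We have not determined the joint dependence of the error on $\tau d$, $\varepsilon$ and $\delta$. We have not given an efficient sampler for the noise. Finally, the lower bound uses exponentially large populations and horizons, so smaller error may be possible for shorter series.
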